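# Structured Prediction on the Whole Positive Definite Cone: A Sharp Moment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold structured prediction is known to be consistent on compact convex output sets, but it is applied to the cone of $m\times m$ positive definite matrices, which is not compact. We determine the price of dropping compactness. On matrices with spectrum in $[1,\kappa]$, the best Hilbert embedding of the squared geodesic distance has constant $\kappa^{\theta_m}$ up to logarithms, where $\theta_m=\max\{(m-2)/4,(m-4)/2\}$. On the whole cone, the estimator is consistent if the output has finite variance and its condition number has a moment of order above $2\theta_m$. Its risk can diverge when all moments of order below $2\theta_m$ are finite. These results hold for every $m\ge3$ except $m=6$, where we locate the exponent in $[1,9/8]$.

## 1 Introduction

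Covariance matrices and diffusion tensors are common examples of outputs without a natural linear structure. Rudi, Ciliberto, Marconi and Rosasco [1] predict such outputs by minimizing a sum of squared geodesic distances, with signed weights learned by kernel ridge regression. Following [2], their analysis writes the loss as an inner product in a Hilbert space, a property called SELF. They prove this property, and hence consistency, on compact geodesically convex sets. Their first experiment, however, takes the entire positive definite cone as output space. Which assumption should replace compactness there?

Linear spaces suggest finite variance, and the cone looks benign: its curvature is bounded and nonpositive, and its squared distance is smooth and convex. We show that even finiteness of all moments of the distance is insufficient. What is needed is a moment of the *condition number*, and we find its critical order. The main step is to determine how fast the SELF constant grows with the output set. We know of no earlier sharp result on either question. Work on Fréchet regression with signed weights [4, 5] relies on entropy or source conditions.

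The obstruction comes from the rank of the cone. Distances on higher rank symmetric spaces are known not to be of negative type, and this restricts the kernels available on the cone [6, 7, 8]. SELF is a much weaker property, and the closest work concerns Schur multipliers. Lafforgue [9], Lafforgue and de la Salle [10], and Parcet, Ricard and de la Salle [11] use harmonic analysis on spheres to force regularity and decay of multipliers on $SL_m(\mathbb R)$. The branch $(m-2)/4$ of our lower bound is their mechanism, and we claim no novelty for it. Our contributions are a larger obstruction for $m\ge7$, embeddings that match both branches, and the resulting statistical threshold.

Sec. 2 describes the problem and Sec. 3 states the results. Complete proofs are in the appendix.

## 2 Structured Prediction for Positive Definite Matrices

Let $\mathcal P$ be the cone of real positive definite $m\times m$ matrices, with distance $d(Z,Y)=\|\log(Z^{-1/2}YZ^{-1/2})\|_F$. Write $|Y|=d(Y,I)$ and $\operatorname{cond}(Y)=\lambda_{\max}(Y)/\lambda_{\min}(Y)$. For a distribution $\rho$ on $\mathcal X\times\mathcal P$ with $\mathbb E|Y|^2<\infty$, the risk of $f:\mathcal X\to\mathcal P$ is
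$$\mathcal E(f)=\int d^2(f(x),Y)\,d\rho(x,Y).$$
It is minimized by the conditional Karcher mean $f^*$.

### 2.1 The Estimator

Given independent samples $(x_i,Y_i)_{i=1}^n$ and a kernel $k$ on $\mathcal X$, let $\alpha(x)=(K+n\lambda I)^{-1}K_x$, where $K_{ij}=k(x_i,x_j)$ and $(K_x)_i=k(x,x_i)$. We study any measurable choice of
$$\hat f_n(x)\in\operatorname*{argmin}_{Z\in\mathcal P}\ \sum_{i}\alpha_i(x)\,d^2(Z,Y_i)+\Big(1-\sum_i\alpha_i(x)\Big)d^2(Z,I).\tag{1}$$
This is the estimator of [1] with the missing weight placed at $I$. Without that term, the objective is unbounded below whenever $\sum_i\alpha_i(x)<0$. In a linear space, with the origin in place of $I$, (1) is ordinary kernel ridge regression.

Define the centered loss
$$h(Z,Y)=d^2(Z,Y)-|Z|^2-|Y|^2 .$$
Then (1) minimizes $\hat J_x(Z)=|Z|^2+\sum_i\alpha_i(x)h(Z,Y_i)$. The triangle inequality gives $|h(Z,Y)|\le2|Z||Y|$, so minimizers exist.

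### 2.2 The SELF Constant

**Definition 1 (SELF Constant).** For $g:\mathcal S\times\mathcal T\to\mathbb R$, let $\gamma(g;\mathcal S\times\mathcal T)$ be the infimum of $\sup\|\psi\|\cdot\sup\|\varphi\|$ over all Hilbert space factorizations $g(z,y)=\langle\psi(z),\varphi(y)\rangle$. Set
$$\mathcal Y_\kappa=\{Y: I\preceq Y\preceq\kappa I\},\qquad \mathsf c_m(\kappa)=\gamma(d^2;\mathcal Y_\kappa\times\mathcal Y_\kappa).$$

The set $\mathcal Y_\kappa$ is compact and geodesically convex, with diameter $\sqrt m\log\kappa$. The number $\mathsf c_m(\kappa)$ is the best value of the loss constant defined in [3]. Up to a factor independent of $\kappa$, it is also a lower bound for the Sobolev norm $\mathsf c_\triangle$ in the generalization bound of [1].

## 3 Characterization of the SELF Constant on the Cone

For $m\le2$ we have $\mathsf c_m(\kappa)=O(\log^2\kappa)$, as in a Euclidean space. Indeed, the cone is then a line, or a line times a hyperbolic plane, and the hyperbolic distance is a squared Hilbert distance [6]. From now on $m\ge3$, and
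$$\theta_m=\max\Big\{\frac{m-2}4,\frac{m-4}2\Big\},\qquad \bar\theta_m=\begin{cases}\theta_m&m\ne6,\\ 9/8&m=6.\end{cases}$$

**Theorem 1 (Growth of the SELF Constant).** *There are $c,C>0$, depending only on $m$, such that for all $\kappa\ge2$,*
$$c\,\kappa^{\theta_m}\le\mathsf c_m(\kappa)\le C\,\kappa^{\bar\theta_m}\log^C\kappa .$$

Thus the constant is exponential in the diameter as soon as $m\ge3$. The upper bound follows from a stronger statement, which places all of this growth on the label and leaves the prediction unrestricted.

**Theorem 2 (Embedding of the Whole Cone).** *There are a separable Hilbert space $\mathcal H$, Borel maps $\psi,\varphi:\mathcal P\to\mathcal H$ and $C=C(m)$ such that, for all $Z,Y\in\mathcal P$,*
$$h(Z,Y)=\langle\psi(Z),\varphi(Y)\rangle,\qquad\|\psi(Z)\|\le1+|Z|,$$
$$\|\varphi(Y)\|\le C\Big(|Y|+\operatorname{cond}(Y)^{\bar\theta_m}\log^C(2\operatorname{cond}(Y))\Big).$$

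*Sketch of the proofs.* The details are in Appendices A and B.

**Step 1: Reduction to a rational function.** The loss is an integral of log-determinants. These are in turn integrals of a function $Q(X,Y)/\det(X+Y)$, with $Q$ a polynomial.

**Step 2: A factorization that depends on a random frame.** A Gaussian integral writes $1/\det(X+Y)$ as an average, over pairs of directions, of product kernels. Each product kernel lives on matrices that are small in both directions, and there $Q$ is small too. We factorize $Q$ separately for each pair of directions. According to the spectra, we apply this either to the matrices or to their inverses.

**Step 3: Two obstructions.** Along suitable pairs of $r$-dimensional eigenspaces, the loss varies at scale $\kappa^{-1/2}$. An oscillatory test kernel gives the exponent $r(m-2r)/4$, provided that a certain Fourier transform is not supported on singular matrices. We verify this for $r=1,2$.

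### 3.1 Statistical Properties on the Whole Cone

We keep the hypotheses of [1] on the kernel and the regularization, and replace compactness of the output space by a moment condition.

**Theorem 3 (Consistency).** *Let $\mathcal X$ be a compact metric space, $k$ a continuous universal kernel and $\lambda_n=n^{-1/4}$. Suppose that $\mathbb E|Y|^2<\infty$ and $\mathbb E\operatorname{cond}(Y)^p<\infty$ for some $p>2\bar\theta_m$. Then $\mathcal E(\hat f_n)\to\mathcal E(f^*)$ almost surely.*

**Theorem 4 (Divergence below the Threshold).** *There are a compact metric space $\mathcal X$, a continuous universal kernel and a distribution with $Y=f^*(x)$ such that:*

- *$\mathbb E|Y|^s<\infty$ for every $s>0$;*
- *$\mathbb E\operatorname{cond}(Y)^p<\infty$ for every $p<2\theta_m$;*
- *with $\lambda_n=n^{-1/4}$, almost surely $\limsup_n\mathcal E(\hat f_n)=\infty$.*

The critical order of the moment is therefore as follows.

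| $m$ | $3$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|---|
| critical $p$ | $1/2$ | $1$ | $3/2$ | in $[2,9/4]$ | $m-4$ |

**Remark 1 (The Experiment of [1]).** The labels in that experiment are inverses of matrices with independent eigenvalues uniform on $[0,10]$. Their condition number has a $p$-th moment exactly for $p<1$. This is above the threshold for $m=3$, and below it for the sizes $m\ge5$ reported in [1]. It does not follow that the method fails on those data, only that their moments cannot guarantee its success.

## 4 Conclusions

On the positive definite cone, compactness can be replaced by a moment of the condition number. The critical order grows linearly with the matrix size, and its slope doubles at $m=6$. Three questions remain open. Our two exponents differ at $m=6$, where we expect the lower one to be correct. We do not decide the endpoint $p=2\theta_m$. Finally, the kernel in Thm. 4 is built for the purpose, so a particular kernel might need fewer moments.

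# Appendix

- A constructs the embedding (Thm. 2).
- B proves the lower bound (Thm. 1).
- C proves consistency (Thm. 3).
- D constructs the divergent example (Thm. 4).

## A Proof of Thm. 2

**Notation and Definitions.** Throughout, $\kappa\ge2$. We write $\lesssim$ for an inequality up to a constant depending on $m$, and $\lessapprox$ when a power of $\log\kappa$ is also allowed. Put $X[u]=u^\top Xu$. For a decreasing list $x_1\ge\dots\ge x_m>0$, let $\mathcal C(x)$ be the set of $X\in\mathcal P$ whose $i$-th largest eigenvalue lies in $[x_i/2,2x_i]$ for every $i$.

We use three facts about $\gamma$.

**(F1)** It is a norm, and it equals its supremum over finite submatrices [12, Ch. 5]. Hence its triangle inequality extends to integrals. It does not increase under separate changes of the two variables, or under extension by zero. For a function of one variable it is the sup norm.

**(F2)** A kernel $g$ of rank $N$ satisfies $\gamma(g)\le\sqrt N\sup|g|$. This follows from John's theorem [13].

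**(F3)** On positive definite matrices with $\|A\|_F\le a$, $\|B\|_F\le b$ and $ab\le1/2$, we have $\gamma(\log\det(I+AB))\le2ab$. To see this, expand the logarithm and note that $\operatorname{tr}(AB)^n$ is the inner product of $A^{\otimes n}$ with a rearrangement of the entries of $B^{\otimes n}$.

### A.1 Auxiliary Results

Define
$$H(X,Y)=\operatorname{tr}(X^{-1}+Y^{-1})^{-1}=\frac{Q(X,Y)}{\det(X+Y)},\qquad Q(X,Y)=\operatorname{tr}\big(X\operatorname{adj}(X+Y)\,Y\big).$$
Since $Q$ is a polynomial, its rank as a kernel is bounded in terms of $m$. Given two lists $x,y$, denote their merged list by $w_1\ge\dots\ge w_{2m}$.

**Lemma 5.** *For $X\in\mathcal C(x)$, $Y\in\mathcal C(y)$ and orthonormal vectors $u_1,u_2$,*
$$0\le Q(X,Y)\lesssim (X+Y)[u_1]\cdot(X+Y)[u_2]\cdot w_1\cdots w_{m-1}.$$

*Proof.* Let $z_1\ge\dots\ge z_m$ be the eigenvalues of $X+Y$, and let $E$ be the span of its first $m-2$ eigenvectors. Let $\mu$ be the largest eigenvalue of $(X^{-1}+Y^{-1})^{-1}$, with unit eigenvector $v$. The matrix
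$$M=\frac12\begin{pmatrix}X+Y&X-Y\\X-Y&X+Y\end{pmatrix}$$
is orthogonally similar to $X\oplus Y$. The lower right block of $M^{-1}$ is $\frac12(X^{-1}+Y^{-1})$, so the Schur complement formula gives $\min_{e\in\mathbb R^m}M[(e,v)]=2\mu$.

The compression of $M$ to $E\oplus\mathbb Rv$ therefore has determinant at least $2^{2-m}z_1\cdots z_{m-2}\cdot2\mu$. By interlacing, this determinant is at most $2^{m-1}w_1\cdots w_{m-1}$. Interlacing and Hadamard's inequality also give $z_{m-1}z_m\le(X+Y)[u_1]\,(X+Y)[u_2]$. Since $0\le Q\le m\mu\,z_1\cdots z_m$, the claim follows. ∎

**Lemma 6.** *Let $(u_1,u_2)$ be a uniformly random orthonormal pair. For $X\in\mathcal C(x)$ and $0<s\le t$,*
$$\mathbb P\big(X[u_1]\le s,\ X[u_2]\le t\big)\lesssim\prod_{i=1}^m\Big(\frac s{s\vee x_i}\cdot\frac t{t\vee x_i}\Big)^{1/2}.$$

*Proof.* Apply Gram–Schmidt to independent standard Gaussian vectors, so that $g_1=R_1u_1$ and $g_2=R_2u_1+R_3u_2$. The coefficients are independent of the frame, and they all lie in $[-1,1]$ with probability $\gtrsim1$. If this happens together with the event in the statement, then $X[g_1]\le s$ and $X[g_2]\le4t$. These last two events are independent. In an eigenbasis of $X$ we see that $\mathbb P(X[g_1]\le s)\lesssim\prod_i\min\{1,s/x_i\}^{1/2}$, and likewise for $g_2$. ∎

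The next estimate is the core of the proof. It starts from the Gaussian integral that shows $1/\det(X+Y)$ to be a positive definite kernel (see [14]).

**Lemma 7.** *Suppose that all $w_i$ lie in $[1/\kappa,1]$ and that $w_mw_{m+1}\ge1/\kappa$. Then*
$$\gamma\big(H;\mathcal C(x)\times\mathcal C(y)\big)\lesssim\kappa^{\bar\theta_m}\log^2\kappa .$$

*Proof.* By (F1), we may let $X$ and $Y$ range over finite sets.

**Step 1: A mixture of rectangles.** We have $\pi^m/\det S=\int_{\mathbb R^{m\times2}}e^{-\operatorname{tr}\Phi^\top S\Phi}d\Phi$. The singular value decomposition of $\Phi$ has Jacobian proportional to $(\sigma_1\sigma_2)^{m-2}(\sigma_1^2-\sigma_2^2)$. Put $s=\sigma_1^{-2}$, $t=\sigma_2^{-2}$ and $q_X=X[u_1]/s+X[u_2]/t$. Then
$$\frac1{\det(X+Y)}=\iint_{s<t}\omega(s,t)\,\mathbb E_u\big[e^{-q_X}e^{-q_Y}\big]\frac{ds\,dt}{st},\qquad0\le\omega\lesssim s^{-\frac{m+1}2}t^{-\frac{m-1}2}.\tag{2}$$
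Moreover,
$$e^{-q_X}e^{-q_Y}=\int_0^\infty\!\!\int_0^\infty e^{-\ell-\ell'}\,\mathbf 1[q_X\le\ell]\,\mathbf 1[q_Y\le\ell']\,d\ell\,d\ell'.$$

**Step 2: Factorizing on each rectangle.** Fix $s,t,\ell,\ell'$. Put $\Lambda=1+\ell+\ell'$ and $W=w_1\cdots w_{m-1}$. Each frame $u$ determines a rectangle $\{X:q_X\le\ell\}\times\{Y:q_Y\le\ell'\}$. Since $X+Y\preceq4I$, Lemma 5 shows that on this rectangle
$$Q\lesssim B:=\Lambda^2\,s\min\{t,1\}\,W.$$
By (F2), we can write $Q=\langle a_u(X),b_u(Y)\rangle$ there, with $\|a_u\|^2,\|b_u\|^2\lesssim B$. Extend $a_u$ and $b_u$ by zero. Only finitely many rectangles occur, so the choice can be made measurable in $u$.

Regard $a_u(X)$ and $b_u(Y)$ as square integrable functions of $u$. This gives
$$\gamma\Big(Q\cdot\mathbb P_u(q_X\le\ell,\,q_Y\le\ell')\Big)\lesssim B\,\sup_X\mathbb P(q_X\le\ell)^{1/2}\,\sup_Y\mathbb P(q_Y\le\ell')^{1/2}.$$
By Lemma 6, the right side is $\lesssim B\Lambda^m(st)^{m/2}D(s)D(t)$, where $D(s)=\prod_{i=1}^{2m}(s\vee w_i)^{-1/4}$. Integrating in $\ell,\ell'$ and then in (2), we obtain
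$$\gamma(H)\lesssim W\int_0^\infty s^{1/2}D(s)\frac{ds}s\int_0^\infty t^{1/2}\min\{t,1\}D(t)\frac{dt}t.\tag{3}$$

**Step 3: The exponent.** For $j\le2m$ we have $s^{j/4}D(s)\le\prod_{i\le2m-j}w_i^{-1/4}$. Use this with $j=2$ in the first integral and with $j=6$ in the second. Both integrands are pure powers on $(0,1/\kappa]$, with positive exponent, and on $[1,\infty)$, with negative exponent. Each integral is therefore $\lesssim\log\kappa$ times the supremum of its integrand.

In the resulting product, every $w_i$ with $i<m$ has a positive exponent and is at most $1$. Dropping these factors,
$$\gamma(H)\lesssim\log^2\kappa\ \prod_{i=m}^{2m-2}w_i^{-1/4}\ \prod_{i=m}^{2m-6}w_i^{-1/4}.$$
The first product has $m-1$ factors, including those for $w_m$ and $w_{m+1}$, so it is at most $\kappa^{(m-2)/4}$. For the second product there are three cases.

- If $m\le5$, it is empty.
- If $m\ge7$, it has $m-5$ factors, including those for $w_m$ and $w_{m+1}$, so it is at most $\kappa^{(m-6)/4}$.
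- If $m=6$, it is $w_6^{-1/4}\le\kappa^{1/8}$, because $w_6^2\ge w_6w_7\ge1/\kappa$.

In each case the total exponent is $\bar\theta_m$. ∎

**Lemma 8.** *We have $\gamma(\log\det(A+B);\mathcal Y_\kappa\times\mathcal Y_\kappa)\lessapprox\kappa^{\bar\theta_m}$.*

*Proof.* The set $\mathcal Y_\kappa$ is covered by $\lesssim\log^m\kappa$ classes $\mathcal C(a)$ with $a\in[1,\kappa]^m$. By (F1), it suffices to treat one pair of classes. Let $v$ be their merged list.

Replacing $(A,B)$ by $(\kappa A^{-1},\kappa B^{-1})$ changes $\log\det(A+B)$ by functions of one variable of size $\lesssim\log\kappa$. It maps classes to classes and replaces $v_mv_{m+1}$ by $\kappa^2/(v_mv_{m+1})$. We may thus assume that $v_mv_{m+1}\le\kappa$.

For $\tau\ge0$, put $X_\tau=(1+\tau)(A+\tau I)^{-1}$ and $Y_\tau=(1+\tau)(B+\tau I)^{-1}$. These lie in two classes whose merged list consists of the numbers $(1+\tau)/(v_i+\tau)\in[1/v_i,1]$, so Lemma 7 applies. Differentiating $\log\det(A+B+2\tau I)$ in $\tau$ gives
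$$\log\det(A+B)=\log\det(A+B+4m\kappa I)-2\int_0^{2m\kappa}H(X_\tau,Y_\tau)\frac{d\tau}{1+\tau}.$$
The integral has norm $\lessapprox\kappa^{\bar\theta_m}$. With $A'=A+4m\kappa I$, the first term is $\log\det A'+\log\det(I+A'^{-1}B)$. By (F3), its norm is $\lesssim\log\kappa$. ∎

We now remove the restriction on one of the arguments. Put
$$L(Z,Y)=\log\det(Z+Y)-\log\det(Z+I).$$

**Lemma 9.** *We have $\gamma(L;\mathcal P\times\mathcal Y_\kappa)\lessapprox\kappa^{\bar\theta_m}$.*

*Proof.* The matrices $Z'=2\kappa(Z+\frac12I)^{-1}+I$ and $Y'=2\kappa(Y-\frac12I)^{-1}-I$ belong to $\mathcal Y_{5\kappa}$. They satisfy
$$\det(Z'+Y')=\frac{(2\kappa)^m\det(Z+Y)}{\det(Z+\frac12I)\det(Y-\frac12I)}.$$
Hence
$$L(Z,Y)=\log\det(Z'+Y')-\log\det\big(Z'+(4\kappa-1)I\big)+\log\det(2Y-I).$$
Apply Lemma 8 to the first term. The other two are functions of one variable of size $\lesssim\log\kappa$. ∎

### A.2 Proof of Thm. 2

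For $\mu>0$,
$$\log^2\mu=\int_0^\infty\log\frac{(1+t\mu)(1+t/\mu)}{(1+t)^2}\,\frac{dt}t .$$
Indeed, in the variable $\tau=\log t$ the integrand is a second difference of $\log(1+e^\tau)$, whose second derivative has integral $1$. Summing over the eigenvalues of $Z^{-1}Y$ gives
$$d^2(Z,Y)-|Z|^2=\int_0^\infty\big(L(Z/t,Y)+L(tZ,Y)-\log\det Y\big)\frac{dt}t .$$
Subtracting the case $Z=I$, we find
$$h(Z,Y)=2\int_{\mathbb R}\big(L(e^\tau Z,Y)-L(e^\tau I,Y)\big)\,d\tau.\tag{4}$$

Let $Y\in\mathcal Y_\kappa$ and $R=R(Z)=|Z|+\log(2m\kappa)$. On $|\tau|\le R$, substitute $\tau=R(Z)\tau'$. By (F1), this part of (4) is $R(Z)$ times a kernel of norm at most $8\gamma(L)$.

For the tails, write $\tau=\pm(R+\sigma)$ with $\sigma\ge0$, and let $V$ be $e^\tau Z$ or $e^\tau I$. We use, respectively,
$$L(V,Y)=\log\det(I+V^{-1}Y)-\log\det(I+V^{-1}),$$
$$L(V,Y)=\log\det Y+\log\det(I+VY^{-1})-\log\det(I+V).$$
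The term $\log\det Y$ cancels in (4), and by (F3) each other term has norm at most $e^{-\sigma}$. So the tails contribute $O(1)$, and Lemma 9 yields
$$\gamma\Big(\frac{h(Z,Y)}{1+|Z|};\,\mathcal P\times\mathcal Y_\kappa\Big)\lessapprox\kappa^{\bar\theta_m}.$$

For $\kappa=2^j$, $j\ge1$, we obtain factorizations $h=\langle\psi_j,\varphi_j\rangle$ with $\|\psi_j(Z)\|\le1+|Z|$ and $\|\varphi_j\|\lesssim j^C2^{j\bar\theta_m}$. Project $\varphi_j$ onto the closed span of the values of $\psi_j$, and then $\psi_j$ onto the closed span of the new values of $\varphi_j$. Both families are total in the resulting space. Since $h$ is continuous, both maps are weakly continuous. The space is therefore separable and the maps are Borel.

Finally, write a general $Y$ as $\beta Y_0$ with $\beta=\lambda_{\min}(Y)$. Then
$$h(Z,Y)=h(Z,Y_0)-2\log\beta\,\log\det Z,$$
where $|\log\beta|\le|Y|$ and $|\log\det Z|\le\sqrt m|Z|$. Let $j(Y)$ be the least $j\ge1$ with $\operatorname{cond}(Y)\le2^j$, and set
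$$\psi(Z)=\log\det Z\oplus\bigoplus_{j\ge1}\frac{\psi_j(Z)}j,\qquad\varphi(Y)=(-2\log\beta)\oplus\bigoplus_{j\ge1}\mathbf 1[j=j(Y)]\,j\,\varphi_j(Y_0).$$
Moving a constant factor from $\psi$ to $\varphi$ completes the proof. ∎

## B Proof of Thm. 1

For $A\in\mathbb R^{r\times r}$ with singular values $\sigma_i(A)$, put $F(A)=8\sum_i\operatorname{arcsinh}^2\sigma_i(A)$. This function is Lipschitz, and it is analytic near $0$.

**Lemma 10.** *For $r\in\{1,2\}$ there is a real Schwartz function $\chi$ on $\mathbb R^{r\times r}$ such that $\int\chi F=-1$ and $\hat\chi$ is compactly supported in the set of invertible matrices.*

*Proof.* The support condition is preserved by taking real and imaginary parts. So if no such $\chi$ exists, the tempered distribution $\hat F$ is supported in $\{\det=0\}$. It has finite order, so $\det^n\cdot\hat F=0$ for all large $n$ [15, Thm. 2.3.3]. Thus $\det(\partial)^nF(0)=0$ for all large $n$. We show that this is false for every even $n\ge2$.

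All the coefficients in
$$\operatorname{arcsinh}^2x=\frac12\sum_{n\ge1}\frac{(-1)^{n-1}(2x)^{2n}}{n^2\binom{2n}n}$$
are nonzero, which settles $r=1$. For $r=2$, use coordinates $y,z\in\mathbb R^2$ with
$$A=\begin{pmatrix}y_1+z_1&z_2-y_2\\ y_2+z_2&y_1-z_1\end{pmatrix}.$$
The singular values are $\big|\|y\|\pm\|z\|\big|$, and $\det(\partial)=\frac14(\Delta_y-\Delta_z)$. The part of $F$ of degree $2n$ is a nonzero multiple of $\sum_j\binom{2n}{2j}\|y\|^{2j}\|z\|^{2n-2j}$. Since $\Delta^j\|y\|^{2j}=4^j(j!)^2$, the number $\det(\partial)^nF(0)$ is a nonzero multiple of
$$S_n=\sum_{j=0}^n(-1)^j\beta_j\beta_{n-j},\qquad\beta_j=\frac{j!}{(2j)!}.$$
Set $\beta_{-1}=-2$, so that $\beta_{j-1}=(4j-2)\beta_j$ for all $j\ge0$. Then
$$(4n-4)\beta_j\beta_{n-j}=\beta_{j-1}\beta_{n-j}+\beta_j\beta_{n-j-1}.$$
The alternating sum telescopes, giving $S_n=-\beta_n/(n-1)\ne0$ for even $n$. ∎

**Lemma 11.** *There is $c>0$ with the following property. For all large $\kappa$ there are an integer $q$, matrices $Z_1,\dots,Z_q,Y_1,\dots,Y_q\in\mathcal Y_\kappa$ and $T\in\mathbb R^{q\times q}$ with $\|T\|_{\rm op}\le1$, such that*
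$$\sum_lT_{il}\,h(Z_i,Y_l)\le-c\,\kappa^{\theta_m}\qquad\text{for every }i.$$

*Proof.* Take $r=1$ if $m\le6$ and $r=2$ otherwise, so that $\theta_m=r(m-2r)/4$. For $r=1$, the configuration below is of the kind used in [9, 10, 11].

**Step 1: The loss between two families.** Let $u=(a,e)$ and $v=(b,e')$ range over $\mathbb R^{(m-2r)\times r}\times\mathbb R^{r\times r}$. For a small $\delta<1/m$, restrict $v$ to the cube $\Omega$ with entries in $[-\delta,\delta]$, and restrict $u$ to $\Omega/4$. Put
$$U=\begin{pmatrix}I\\a\\e^\top\end{pmatrix},\qquad V=\begin{pmatrix}e'\\b\\I\end{pmatrix},\qquad\Phi=U^\top V=e+e'+a^\top b.$$
Let $P_U,P_V$ be the orthogonal projections onto their column spaces, and set
$$Z_u=\kappa I-(\kappa-1)P_U,\qquad Y_v=I+(\kappa-1)P_V.$$
The cosines $\sigma_i$ of the principal angles between these spaces are the singular values of $G=(U^\top U)^{-1/2}\Phi(V^\top V)^{-1/2}$, and $\|G-\Phi\|\lesssim\delta^2\|\Phi\|$.

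On the $i$-th principal plane, $Z_u^{-1}Y_v$ has determinant $1$ and trace $2+4N^2\sigma_i^2$, where $N=(\kappa-1)/(2\sqrt\kappa)$. Its eigenvalues there are $\exp(\pm2\operatorname{arcsinh}(N\sigma_i))$. On the orthogonal complement of these planes it equals $\kappa^{-1}I$. Therefore
$$h(Z_u,Y_v)=F(NG)-2r\log^2\kappa.$$

**Step 2: A test kernel.** Let $\mathsf T(u,v)=N^{r^2}\chi(N\Phi)$. We integrate in $e'$ by the substitution $A=N\Phi$. The range of $A$ contains the cube with entries in $[-N\delta/2,N\delta/2]$. Since $\int\chi=\hat\chi(0)=0$ and $F$ is Lipschitz,
$$\int\mathsf T(u,v)\,h(Z_u,Y_v)\,de'=-1+O(\delta^2)+O_\delta(N^{-1}\log^2\kappa),$$
uniformly in $u$ and $b$. Fix $\delta$ small enough. For large $\kappa$ and every $u\in\Omega/4$, we obtain
$$\int_\Omega\mathsf T(u,v)\,h(Z_u,Y_v)\,dv\le-c.\tag{5}$$

**Step 3: Its operator norm.** Consider $\mathsf T$ as an operator on $L^2$ of the whole parameter space. After Fourier transformation in $e$ and $e'$, it acts at frequency $\xi$ through the kernel $\hat\chi(\xi/N)\exp(i\langle a\xi,b\rangle)$. By Plancherel's theorem, this operator has norm
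$$\lesssim|\hat\chi(\xi/N)|\,|\det\xi|^{-(m-2r)/2}\lesssim N^{-r(m-2r)/2}.$$
Hence $\|\mathsf T\|_{\rm op}\lesssim\kappa^{-\theta_m}$.

Now divide $\Omega/4$ and $\Omega$ into $q$ congruent subcubes each, denoted $\Omega_i'$ and $\Omega_l$. Take $Z_i$ and $Y_l$ at their centers, and put $T_{il}=\operatorname{vol}(\Omega_i')^{-1}\int_{\Omega_i'}\int_{\Omega_l}\mathsf T$. Then $\|T\|_{\rm op}\lesssim\|\mathsf T\|_{\rm op}$. For a fine enough subdivision, (5) and uniform continuity give $\sum_lT_{il}h(Z_i,Y_l)\le-c/2$ for every $i$. Rescaling $T$ proves the lemma. ∎

*Proof of Thm. 1.* On $\mathcal Y_\kappa\times\mathcal Y_\kappa$, the norms $\gamma(d^2)$ and $\gamma(h)$ differ by at most $2m\log^2\kappa$. The upper bound thus follows from Thm. 2. For any factorization of $h$, Lemma 11 gives
$$cq\,\kappa^{\theta_m}\le\Big|\sum_{i,l}T_{il}\langle\psi(Z_i),\varphi(Y_l)\rangle\Big|\le q\sup\|\psi\|\sup\|\varphi\|.$$
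This proves the lower bound for large $\kappa$. For bounded $\kappa$, use $\mathsf c_m(\kappa)\ge\sup d^2\ge m\log^22$. ∎

## C Proof of Thm. 3

We first record a form of the standard analysis of ridge regression [16]. Let $\mathcal F$ be the RKHS of $k$, and let $\zeta:\mathcal P\to\mathcal H$ be Borel with $\mathbb E\|\zeta(Y)\|^2<\infty$. Put
$$g^*(x)=\mathbb E[\zeta(Y)\mid x],\qquad\hat g_n(x)=\sum_i\alpha_i(x)\zeta(Y_i).$$
Let $g_\lambda$ minimize $\mathbb E\|\zeta(Y)-g(x)\|^2+\lambda\|g\|^2$ over $\mathcal H\otimes\mathcal F$.

**Lemma 12.** *Let $\mathcal X$, $k$ and $\lambda_n$ be as in Thm. 3. Then $\|g_\lambda\|_{L^2}\le\|g^*\|_{L^2}$, and $g_\lambda\to g^*$ in $L^2$ as $\lambda\to0$. Moreover, almost surely,*
$$\sup_x\|\hat g_n(x)-g_{\lambda_n}(x)\|=o(n^{-1/40}).$$

*Proof.* We have $g_\lambda=\mathsf L(\mathsf L+\lambda)^{-1}g^*$, where $\mathsf L$ is the integral operator of $k$. Universality makes $\mathsf L$ injective, so the first two claims follow from the spectral theorem.

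Let $\Sigma=\mathbb E[k_x\otimes k_x]$ and $b=\mathbb E[\zeta(Y)\otimes k_x]$, with empirical versions $\hat\Sigma$ and $\hat b$. Then
$$\hat g_n-g_\lambda=(\hat\Sigma+\lambda)^{-1}\big(\hat b-b-(\hat\Sigma-\Sigma)g_\lambda\big).$$
Both empirical quantities are averages of i.i.d. square integrable vectors in a Hilbert space. By martingale convergence and Kronecker's lemma, their errors are $o(n^{-2/5})$ almost surely. Also $\lambda\|g_\lambda\|^2_{\mathcal H\otimes\mathcal F}\le\mathbb E\|\zeta\|^2$. The displayed difference thus has norm $o(\lambda_n^{-3/2}n^{-2/5})=o(n^{-1/40})$. Since $k$ is bounded, this norm controls the sup norm. ∎

*Proof of Thm. 3.* By Thm. 2 and the moment assumptions, Lemma 12 applies to $\zeta=\varphi$. Hence $\varepsilon_n(x)=\|\hat g_n(x)-g^*(x)\|$ tends to $0$ in $L^2$, almost surely.

We adapt the comparison argument of [2]. The points $f^*(x)$ and $\hat f_n(x)$ minimize, respectively,
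$$J_x(Z)=|Z|^2+\langle\psi(Z),g^*(x)\rangle,\qquad\hat J_x(Z)=|Z|^2+\langle\psi(Z),\hat g_n(x)\rangle.$$
Both functions vanish at $I$. Thus $|\hat f_n|^2\le(1+|\hat f_n|)\|\hat g_n\|$, which implies $|\hat f_n|\le1+\|\hat g_n\|$. Likewise $|f^*|\le1+\|g^*\|$. Using $\hat J_x(\hat f_n)\le\hat J_x(f^*)$, we get
$$J_x(\hat f_n)-J_x(f^*)\le(2+|\hat f_n|+|f^*|)\,\varepsilon_n\le(4+2\|g^*\|+\varepsilon_n)\,\varepsilon_n .$$
The left side integrates to the excess risk. By Cauchy–Schwarz, the integral of the right side tends to $0$. ∎

## D Proof of Thm. 4

**Step 1: The distribution.** For $j\ge j_0$, with $j_0$ large, put
$$\kappa_j=\exp(4^j),\qquad\mu_j=2^{-j-2},\qquad\nu_j=\mu_j\kappa_j^{-2\theta_m+1/j}\le\mu_j.$$
Take $q_j$, $Z_{ji}$, $Y_{ji}$ and $T_j$ from Lemma 11 with $\kappa=\kappa_j$. The $j$-th block of inputs consists of:

- $q_j$ points $a_{ji}$, each with mass $\mu_j/q_j$ and label $I$;
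- $q_j$ points $b_{ji}$, each with mass $\nu_j/q_j$ and label $Y_{ji}$.

Let $\mathcal X$ be the one-point compactification of the union of the blocks. The added point $\infty$ has label $I$ and the remaining mass, which is at least $1/2$.

For $p<2\theta_m$ we have $\mathbb E\lambda_{\max}(Y)^p\le1+\sum_j\nu_j\kappa_j^p<\infty$. Since $Y\succeq I$, both moment claims follow.

**Step 2: The kernel.** In $L^2$ of block $j$, use the orthonormal basis of normalized indicators, with the points $a_{ji}$ listed first. The matrix
$$\mathsf S_j=\frac12I+\frac14\begin{pmatrix}0&T_j\\T_j^\top&0\end{pmatrix}$$
has spectrum in $[1/4,3/4]$. Choose increasing integers $n_j$ such that
$$\lambda_{n_j}q_j/\nu_j\to0,\qquad n_j^{-1/40}\max_i\|\varphi(Z_{ji})\|\le1.\tag{6}$$
Let $k_0$ be the block diagonal kernel, zero at $\infty$, whose integral operator $\mathsf L_0$ equals $\lambda_{n_j}\mathsf S_j(I-\mathsf S_j)^{-1}$ on block $j$. Its entries on that block are at most $3\lambda_{n_j}q_j/\nu_j$ in absolute value. Hence $k=1+k_0$ is continuous.

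The RKHS of $k$ is the orthogonal sum of the constants and the RKHS of $k_0$. It contains the indicator of every point other than $\infty$, so $k$ is universal.

**Step 3: The population objective.** From here on, constants may depend on the distribution but not on $j$. Take $n=n_j$ and $\lambda=\lambda_{n_j}$. Since $h$ is symmetric, we also have $h(Z,Y)=\langle\varphi(Z),\psi(Y)\rangle$. The vector $\psi(Y)$ is square integrable, so we may use Lemma 12 with $\zeta=\psi$. Then
$$\hat J_x(Z)=|Z|^2+\langle\varphi(Z),\hat g_n(x)\rangle.\tag{7}$$

For fixed $Z$, the function $g^Z=\langle\varphi(Z),g_\lambda\rangle$ is the population ridge solution for the target $h^Z=h(Z,f^*(\cdot))$. So $\|g^Z\|_{L^2}\le\|h^Z\|_{L^2}\le C|Z|$. Its constant component is $c_Z=g^Z(\infty)$, and $|c_Z|\le C|Z|$ because $\infty$ has mass at least $1/2$. Its other component is the ridge solution for the kernel $k_0$ and the target $h^Z-c_Z$. With $\mathsf S=\mathsf L_0(\mathsf L_0+\lambda)^{-1}$, this says
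$$g^Z=\mathsf Sh^Z+c_Z(1-\mathsf S1).$$
On block $j$ we have $\mathsf S=\mathsf S_j$. Since $h(Z,I)=0$, Lemma 11 gives
$$(\mathsf Sh^{Z_{ji}})(a_{ji})=\frac14\sqrt{\frac{\nu_j}{\mu_j}}\sum_l(T_j)_{il}\,h(Z_{ji},Y_{jl})\le-c\,\kappa_j^{1/(2j)}.$$

**Step 4: Divergence.** The functions $\|g_\lambda(\cdot)\|$ and $|1-\mathsf S1|$ are bounded in $L^2$, uniformly in $j$. By Markov's inequality, both are at most $C2^{j/2}$ on at least half of the points $a_{ji}$.

By Lemma 12 and (6), the following holds almost surely for all large $j$. At each such point $x=a_{ji}$, we have $\|\hat g_n(x)\|\le C2^{j/2}$ and
$$\hat J_x(\hat f_n(x))\le\hat J_x(Z_{ji})\le m\log^2\kappa_j+C2^{j/2}\log\kappa_j+1-c\,\kappa_j^{1/(2j)}\le-\frac c2\,e^{4^j/(2j)}.$$
By (7), this forces $\|\varphi(\hat f_n(x))\|\ge c\,2^{-j/2}e^{4^j/(2j)}$. On the other hand, Thm. 2 gives $\|\varphi(Z)\|\le Ce^{C|Z|}$, because $\operatorname{cond}(Z)\le e^{2|Z|}$. Therefore $|\hat f_n(x)|\ge c\,4^j/j$.

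These points have label $I$ and total mass at least $\mu_j/2$. We conclude that
$$\mathcal E(\hat f_{n_j})\ge c\,8^j/j^2\longrightarrow\infty.\qquad∎$$
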